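\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newtheorem{asu}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ua}{\underline{a}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\begin{center}
{\LARGE \bf Boundedness and higher moments of\\[4pt] local empirical chaos series}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bai and Chen approximate a Wiener chaos series by multiple integrals with respect to the normalized empirical measure of $n$ points sampled at intensity $a_n$. For integrands supported in a common set of finite measure, we ask whether the approximations can be as integrable as their limit. If at least $n$ orders are kept, a non-constant limit with uniformly bounded approximations exists if and only if $\sum_n n^{-1}(\inf_{m\ge n}a_m)^{-1/2}<\infty$, and such limits are then dense in $L^2$. For untruncated series, and sampling laws eventually given on that set by the rescaled control measure, we also obtain a root test with the exact constant for convergence of moments of order $p>2$.
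\end{abstract}

Mathematics Subject Classification (2020) 60F05 (1st); 60H05, 30D20 (2nd)

\section{Introduction}\label{s1}

Let $X_{n,1},\ldots,X_{n,n}$ be i.i.d.\ with law $P_n$ on a measurable space $(E,\mathcal E)$. Suppose that $(n/a_n)P_n$ increases to an infinite measure $\mu$, where $a_n\to\infty$ and $a_n=o(n)$. A set $B$ of finite measure then receives about $a_n\mu(B)$ points, and the normalized empirical measure
\[
W_n=\frac1{\sqrt{a_n}}\sum_{j=1}^n(\delta_{X_{n,j}}-P_n)
\]
converges in finite-dimensional distributions to a Brownian random measure $W$ with control measure $\mu$. Write $I_k^{(n)}$ and $I_k$ for the off-diagonal $k$-fold integrals with respect to $W_n$ and $W$. Bai and Chen \cite{BC} proved that for every square-integrable functional $Y$ of $W$ there is a sequence $K_n\to\infty$ such that
\begin{equation}\label{eq:Y}
Y_n:=\sum_{k=0}^{K_n}I_k^{(n)}(h^{(k)})\ \Rightarrow\ Y=\sum_{k=0}^\infty I_k(h^{(k)}).
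\end{equation}
Their proof rests on second moments. For a particular choice of $P_n$ and integrands supported in a common set of finite measure, they also gave an explicit $K_n$. We call integrands with this support property \emph{local}, and all our results concern them.

We ask whether $Y_n$ inherits any integrability from $Y$ beyond the second moment. In particular, \emph{can the approximations of a bounded, non-constant $Y$ be uniformly bounded?} To see the difficulty, take $\mu(B)=1$, $K_n=\infty$ and $Y=e^{\ii\theta W(B)+\theta^2/2}$. If $N$ sample points fall in $B$, then
\[
|Y_n|=(1+\theta^2/a_n)^{N/2}.
\]
This is close to $|Y|$ for typical values of $N$, but $N$ can be as large as $n$. Every non-zero frequency is therefore amplified without bound, and $Y_n$ can stay bounded only through cancellation between frequencies.

Whether such cancellation is possible is decided by the series
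\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{n\ge1}\frac1{n\sqrt{\ua_n}},\qquad \ua_n=\inf_{m\ge n}a_m,
\end{equation}
which has the form familiar from the Denjoy--Carleman theorem. If $\Sigma=\infty$, then only constants have uniformly bounded approximations, whatever the truncation. If $\Sigma<\infty$ and $K_n\ge n$, then a dense set of functionals have them (Theorem \ref{thm:dich}). For $a_n$ of order $(\ln n)^\beta$, the transition occurs at $\beta=2$. When $\Sigma=\infty$ and $K_n$ grows at least like a power of $n$, the failure is severe: for bounded non-constant $Y$, the quantity $\sup_n\|Y_n\|_p$ is at least doubly exponential in a power of $p$ along a sequence $p\to\infty$ (Theorem \ref{thm:growth}).

We also treat a fixed exponent $p>2$, assuming that $K_n=\infty$ and that $(n/a_n)P_n=\mu$ on the supporting set for large $n$. Theorem \ref{thm:root} gives an explicit number $\rho_p(h)$ such that, for $p$-integrable integrands, the $p$th moments converge if $\rho_p(h)<1$ and are unbounded if $\rho_p(h)>1$. For instance, if $Y$ is the indicator of a non-trivial event, then the second moments converge and all moments of higher order are unbounded.

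The closest earlier estimates are those of Major \cite{Major}. He bounds the moments and tails of one multiple empirical integral with a bounded integrand, with constants depending on its order. Concentration and moderate deviations for Poisson functionals of fixed order are studied in \cite{BG,ST}. Bounds for individual orders do not detect the cancellation needed here. The failure of hypercontractivity on Poisson space \cite{Sur,NPY} suggests that exponents above $2$ will cause trouble, but it does not identify the affected functionals or account for the finite sample size. To our knowledge, neither of the two criteria above has appeared before.

Several of our tools are classical. Comparing a sample with a Poisson process in order to study chaos limits is the method of Dynkin and Mandelbaum \cite{DM}. For the transform shared by Gaussian and Poisson chaos, see \cite{KKO}. Our uniqueness lemma uses Carleman's differential inequality \cite{Car}. The construction for $\Sigma<\infty$ combines Ingham's infinite product \cite{Ing} with the contour integral of analytic de-Poissonization \cite{JS}. The necessity part of the root test recovers a function from derivatives at moving points, in the spirit of Abel--Gontcharoff interpolation \cite{Gon}.

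Section \ref{s2} fixes the setting, Section \ref{s3} states the results, and Section \ref{s4} contains the proofs.

\section{Preliminaries}\label{s2}

\subsection{Notation and assumptions}

We write $[m]=\{1,\ldots,m\}$ and $x_J=(x_j)_{j\in J}$. The integral of $f$ against a measure $\nu$ is $\nu(f)$. If $f$ has at least $l$ variables, $\nu^lf$ is obtained by integrating out the last $l$ of them. The symbol $\|\cdot\|_p$ denotes the $L^p(\mathbb P)$ norm of a random variable, and the $L^p(\mu^k)$ norm of a function on $E^k$. Constants $C$ and $C_\eps$ may change between occurrences and never depend on $n$ or $k$. We often abbreviate $a_n$ to $a$.

The standing assumption of \cite{BC} is in force throughout.

\begin{asu}\label{asu}
The measure $\mu$ is $\sigma$-finite, infinite and non-atomic. The positive numbers $a_n$ satisfy $a_n\to\infty$ and $a_n=o(n)$. The measures $\mu_n=(n/a_n)P_n$ increase setwise to $\mu$.
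\end{asu}

It follows that $n/a_n=\mu_n(E)$ is non-decreasing, and that the densities $q_n=d\mu_n/d\mu$ increase to $1$ almost everywhere.

\subsection{Series of multiple integrals}

Let $h=(h^{(k)})_{k\ge0}$ with $h^{(k)}\in L^2(\mu^k)$, and let $f_k$ be $k!$ times the symmetrization of $h^{(k)}$. As in \cite{BC}, $H$ is the space of such sequences with
\[
\|h\|_H^2=\sum_{k\ge0}\|f_k\|_2^2/k!=\E Y^2<\infty .
\]

\begin{defn}
An element $h\in H$ is \emph{local} if there is a set $B$ with $0<\mu(B)<\infty$ such that $h^{(k)}$ vanishes outside $B^k$ for every $k\ge1$.
\end{defn}

From now on $h$ is local, $B$ is such a set, and $Y_n,Y$ are given by \eqref{eq:Y}. We always assume $K_n\to\infty$, and we allow $K_n=\infty$. Expanding $W_n=a^{-1/2}\sum_j\delta_{X_{n,j}}-\sqrt a\,\mu_n$ gives
\begin{equation}\label{eq:expand}
I_k^{(n)}(h^{(k)})=\sum_{j=0}^k a^{-j/2}\frac{(-\sqrt a)^{k-j}}{(k-j)!}\sum_{J\subset[n],\,|J|=j}(\mu_n^{k-j}f_k)(X_{n,J}).
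\end{equation}
Let $\xi_n$ be the configuration of sample points in $B$, and let $N$ be their number. Then $Y_n=G_n(\xi_n)$, where $G_n$ is given on configurations of $m$ points by
\begin{equation}\label{eq:G}
G_{n,m}(x_1,\ldots,x_m)=\sum_{J\subset[m]}a^{-|J|/2}g_{n,|J|}(x_J),\qquad
g_{n,j}=\sum_{l\ge0,\ j+l\le K_n}\frac{(-\sqrt a)^l}{l!}\,\mu_n^lf_{j+l}.
\end{equation}
The last series converges absolutely in $L^2$, because $\|\mu_n^lf_{j+l}\|_2\le\mu(B)^{l/2}\sqrt{(j+l)!}\,\|h\|_H$. Thus $Y_n$ is well defined when $K_n=\infty$. By inclusion--exclusion,
\begin{equation}\label{eq:mobius}
a^{-j/2}g_{n,j}(x_1,\ldots,x_j)=\sum_{J\subset[j]}(-1)^{j-|J|}G_{n,|J|}(x_J).
\end{equation}
For a bounded complex function $u$ vanishing outside $B$, formula \eqref{eq:expand} also gives
\begin{equation}\label{eq:gen}
\sum_{k\ge0}\frac1{k!}I_k^{(n)}(u^{\otimes k})=e^{-\sqrt a\,\mu_n(u)}\prod_{x\in\xi_n}\Big(1+\frac{u(x)}{\sqrt a}\Big).
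\end{equation}
For such $u$, define
\[
S(u)=\sum_{k\ge0}\frac{\mu^k(f_k\,u^{\otimes k})}{k!},
\]
and let $S_n(u)$ be the sum over $k\le K_n$. The $k$th term is bounded by $\|h\|_H\|u\|_2^k/\sqrt{k!}$. The Wiener--It\^o isometry shows that
\begin{equation}\label{eq:SW}
S(u)=\E\big[Ye^{I_1(u)-\mu(u^2)/2}\big],\quad\text{and hence}\quad |S(u)|\le\|Y\|_\infty\ \text{ for real }u .
\end{equation}

\section{Main results}\label{s3}

We first record that, for local integrands, the truncation does not affect the limit law or the second moments.

\begin{prop}\label{prop:base}
For every local $h$ and every $K_n\to\infty$, we have $Y_n\Rightarrow Y$ and $\E Y_n^2\to\E Y^2$.
\end{prop}

The short proof is in Section \ref{s41}. Our main result is the following dichotomy, with $\Sigma$ as in \eqref{eq:Sigma}.

\begin{thm}\label{thm:dich}
\begin{enumerate}[(i)]
\item Suppose that $\Sigma=\infty$, or that $\liminf_nK_n/\sqrt n=0$. If $h$ is local and $\limsup_n\|Y_n\|_\infty<\infty$, then $Y$ is constant.
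\item Suppose that $\Sigma<\infty$ and $K_n\sqrt{a_n}/n\to\infty$. Then the variables $Y$ for which $h$ is local and $\sup_n\|Y_n\|_\infty<\infty$ form a dense subspace of $L^2(\sigma(W))$.
\end{enumerate}
In particular, when $K_n\ge n$, a local $h$ with $Y$ non-constant and $(Y_n)$ uniformly bounded exists if and only if $\Sigma<\infty$.
\end{thm}

In the divergent case, much weaker bounds are already impossible.

\begin{thm}\label{thm:growth}
Suppose that $\Sigma=\infty$ and that $K_n\ge n^\delta$ for some $\delta>0$ and all large $n$. Let $h$ be local, with $Y$ bounded and non-constant. Then:
\begin{enumerate}[(i)]
\item $\liminf_n\operatorname{ess\,inf}Y_n=-\infty$ and $\limsup_n\operatorname{ess\,sup}Y_n=+\infty$;
\item for every $0<\gamma<1/3$ and every $n_1$, there are arbitrarily large $p$ such that
\[
\sup_{n\ge n_1}\|Y_n\|_p>\exp(\exp(p^\gamma)).
\]
\end{enumerate}
\end{thm}

Both theorems are proved in Section \ref{s42}.

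\begin{exam}\label{ex:log}
Let $\mu$ be Lebesgue measure on $[0,\infty)$, and let $P_n$ be uniform on $[0,n/a_n]$. Take $K_n=\infty$ and $a_n=(\beta+\ln n)^\beta$ with $\beta>0$. Then $\Sigma<\infty$ exactly when $\beta>2$.

For $\beta=2$, consider $Y=e^{1/2}\cos W([0,1])$. By \eqref{eq:gen}, $|Y_n|\le e^{N/(2a)}$, where $N\le n$ is binomial with mean at most $a$. Hence
\[
\ln\|Y_n\|_p\le\min\Big\{n,\ \frac ap\big(e^{p/(2a)}-1\big)\Big\}\le\min\{n,e^{p/(2a)}\}\le\exp(p^{1/3}),
\]
as one sees by comparing $\ln n$ with $p^{1/3}$. So Theorem \ref{thm:growth}(ii) does not extend to $\gamma=1/3$.
\end{exam}

We turn to a fixed exponent $2<p<\infty$. Put $\kappa=1/2-1/p$ and
\begin{equation}\label{eq:omega}
\omega_{n,k}=a_n^{-k/2}\left[\binom nk\Big(\frac{a_n}n\Big)^k\right]^{1/p},\qquad
\omega_k=\sup_{n\ge1}\omega_{n,k},\qquad
\rho_p(h)=\limsup_{k\to\infty}\big(\omega_k\|f_k\|_p\big)^{1/k}.
\end{equation}
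Note that $\omega_{n,k}=0$ for $n<k$. By \eqref{eq:omsize} below, $\omega_k^{1/k}$ is within a factor $e^{1/p}$ of $k^{-1/p}\ua_k^{-\kappa}$.

\begin{thm}\label{thm:root}
Let $h$ be local and $K_n=\infty$, and suppose that $\mu_n=\mu$ on $B$ for all large $n$. Let $2<p<\infty$.
\begin{enumerate}[(i)]
\item If $f_k\in L^p(\mu^k)$ for all $k$ and $\rho_p(h)<1$, then $\E|Y_n|^p\to\E|Y|^p<\infty$.
\item If $\limsup_n\E|Y_n|^p<\infty$, then $f_k\in L^p(\mu^k)$ for all $k$ and $\rho_p(h)\le1$.
\end{enumerate}
\end{thm}

The hypotheses on $h$ and $\mu_n$ in the first sentence hold in the setting of \cite[Proposition 3.4]{BC}.

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm:root}, if $\limsup_n\E|Y_n|^p<\infty$, then
\[
\|I_k(h^{(k)})\|_2^{1/k}=O\big((\ua_k/k)^\kappa\big)\longrightarrow0 .
\]
Consequently, if $Y$ is non-constant and its law has an atom, then $\limsup_n\E|Y_n|^p=\infty$ for every $p>2$.
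\end{cor}

These two statements are proved in Section \ref{s43}.

\begin{exam}
Use the uniform laws of Example \ref{ex:log} with $a_n=n^\beta$, $0<\beta<1$, and $K_n=\infty$. Let $f_k=(k!)^\sigma\mathbb I_{[0,1]^k}$, where $\beta/2<\sigma<1/2$. By Gaussian hypercontractivity, $Y$ has moments of all orders. Nevertheless, the $p$th moments of $Y_n$ converge for $2<p<p_*$ and are unbounded for $p>p_*$, where $p_*=(1-\beta)/(\sigma-\beta/2)$.

The integrands $h^{(k)}=k^{-1}\mathbb I_{[0,1]\times\cdots\times[0,1/k]}$ of \cite[Example 3.5]{BC} equal $1/k$ on $[0,1/k]^k$. Hence $\|I_k(h^{(k)})\|_2^2\ge k^{-2}e^{-k}$, and the untruncated series has unbounded moments of every order $p>2$.
\end{exam}

\begin{rem}
We do not treat non-local integrands or the boundary case $\rho_p(h)=1$. When $\Sigma<\infty$, Theorem \ref{thm:dich} also leaves open truncations between the orders $\sqrt n$ and $n/\sqrt{a_n}$.
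\end{rem}

\section{Proofs}\label{s4}

\subsection{Comparison with a Poisson process}\label{s41}

Let $\eta_n$ be a Poisson process on $B$ with intensity $a\mu_n$. If the sample is replaced by $\eta_n$, then \eqref{eq:expand} becomes $a^{-k/2}$ times the multiple integral with respect to $\eta_n-a\mu_n$. For bounded complex $w$ on $B$, put
\[
\Psi(w)=e^{-a\mu_n(w)}\prod_{x\in\eta_n}(1+w(x)).
\]
The chaos expansion of $\Psi(w)$ is \eqref{eq:gen}, with $\eta_n$ in place of $\xi_n$ and $u=\sqrt a\,w$. The orthogonality and isometry of multiple Poisson integrals \cite[Chapter 12]{LP} therefore give
\begin{equation}\label{eq:SP}
\E\,G_n(\eta_n)^2\le\|h\|_H^2,\qquad \E[G_n(\eta_n)\Psi(w)]=S_n(\sqrt a\,q_nw).
\end{equation}
We also use the identity $\E\prod_{x\in\eta_n}u(x)=\exp(a\int_B(u-1)\,d\mu_n)$.

\begin{lem}\label{lem:density}
Let $t=a\mu_n(B)$. For large $n$, the law of $\xi_n$ has a density $D_n$ with respect to the law of $\eta_n$, and $D_n\le C$. If moreover $t\le\sqrt n$, then $D_n\ge1/6$ on configurations with at most $\sqrt n$ points.
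\end{lem}

\begin{proof}
Given their number $m$, the points of both configurations are i.i.d.\ with the same law. So $D_n=0$ for $m>n$, and for $m\le n$,
\[
D_n=\frac{n!}{(n-m)!\,n^m}\Big(1-\frac tn\Big)^{n-m}e^t=\frac{\pi_{n-t}(n-m)}{\pi_n(n)},\qquad \pi_\lambda(j)=e^{-\lambda}\frac{\lambda^j}{j!}.
\]
Stirling's formula gives $\max_j\pi_\lambda(j)\le C/\sqrt\lambda$ and $\pi_n(n)\ge1/(C\sqrt n)$. Since $t=o(n)$, the upper bound follows. For $m,t\le\sqrt n$, the first expression is at least $(1-m^2/(2n))e^{-t^2/n}\ge1/6$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:base}]
For a fixed truncation $K$, both assertions follow from \cite[Lemma 4.7 and Proposition 3.1]{BC}. Applying Lemma \ref{lem:density} and \eqref{eq:SP} to the remaining terms gives
\[
\limsup_n\Big\|\sum_{K<k\le K_n}I_k^{(n)}(h^{(k)})\Big\|_2^2\le C\sum_{k>K}\frac{\|f_k\|_2^2}{k!},
\]
which tends to zero as $K\to\infty$.
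\end{proof}

\subsection{Proofs of the results on boundedness}\label{s42}

We begin with a uniqueness lemma for entire functions.

\begin{lem}\label{lem:carleman}
Let $\phi$ be entire, and real and bounded on $\R$. Let $R\subset[1,\infty)$ and $b:R\to[1,\infty)$ be measurable, with $\int_R\frac{dr}{r\,b(r)}=\infty$. Suppose that
\begin{equation}\label{eq:growth}
\ln|\phi(re^{\ii\vt})|\le r\Big(b(r)\vt^2+\frac{\eps(r)}{b(r)}\Big),\qquad r\in R,\quad0\le\vt\le\pi,
\end{equation}
where $0\le\eps(r)\to0$ as $r\to\infty$. Then $\phi$ is constant.
\end{lem}

\begin{proof}
Suppose not. After dividing by a large constant, we have $|\phi|\le1/2$ on $\R$. Choose a smooth convex function $\chi$ with $\chi(t)=0$ for $t\le0$ and $0<\chi(t)\le t$ for $t>0$. Then
\[
V(s,\vt)=\chi\big(\ln|\phi(e^{s+\ii\vt})|\big)
\]
is smooth, non-negative and subharmonic, and it vanishes at $\vt=0$ and $\vt=\pi$. In this proof, $\|\cdot\|$ is the norm of $L^2(0,\pi)$. Put $J(s)=\|V(s,\cdot)\|$. By Liouville's theorem, the maximum principle and the symmetry of $\phi$, there is $s_*\in\R$ such that $J(s)>0$ exactly for $s>s_*$.

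\medskip\noindent\textbf{Step 1.} For $s>s_*$, let $\Lambda=\|V_\vt\|^2/J^2$. Wirtinger's inequality gives $\Lambda\ge1$. Subharmonicity and integration by parts give
\[
JJ''+J'^2=\int_0^\pi(V_s^2+VV_{ss})\,d\vt\ge\|V_s\|^2+\|V_\vt\|^2 .
\]
Since $J'^2\le\|V_s\|^2$, we obtain Carleman's inequality $J''\ge\Lambda J$. Thus $J$ is convex, and $J'\ge0$ because $J(s_*)=0$. The function $e^s(J'-J)$ is non-decreasing and has a non-negative limit at $s_*$. So $J'\ge J$, and $M=e^{-s}J$ is non-decreasing.

Put $\Delta=\min\{1,\Lambda-1\}$ and $x=1-J/J'$. Then $0\le x\le\min\{1,M'/M\}$, and
\[
x'=\frac{JJ''}{J'^2}-1\ge(1+\Delta)(1-x)^2-1\ge\Delta-4x .
\]
It follows that $(x/M)'\ge\Delta/M-5M'/M^2$. Integrating from any $s_0>s_*$ yields
\begin{equation}\label{eq:finite}
\int_{s_0}^\infty\frac{\Delta(s)}{M(s)}\,ds\le\frac6{M(s_0)}<\infty .
\end{equation}

\noindent\textbf{Step 2.} Let $r=e^s\in R$ be large, and put $U=V(s,\cdot)/J(s)$. By \eqref{eq:growth}, $U(\vt)\le(b\vt^2+\eps/b)/M$. Since $\|U\|=1$, this forces $M\le\sqrt\pi(\pi^2+1)b\le20b$. Hence $\vt_0=M/(20b)$ is at most $1$. As $M\ge M(s_0)$, for large $r$ we have
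\[
U(\vt_0)\le\frac{\vt_0}{20}+\frac{20\,\eps\,\vt_0}{M^2}\le\frac{\vt_0}5 .
\]
We claim that $\Delta\ge\vt_0/40$. We may assume $\Lambda<2$. Write $U=c\sqrt{2/\pi}\sin\vt+U_1$, where $U_1$ is orthogonal to $\sin\vt$; here $c\ge0$ because $U\ge0$. Expanding in a sine series gives
\[
\Lambda-1=\|U_1'\|^2-\|U_1\|^2\ge\tfrac34\|U_1'\|^2\ge3\|U_1\|^2 .
\]
So $c^2\ge2/3$ and $c\sqrt{2/\pi}\sin\vt_0\ge2\vt_0/5$. Therefore $\vt_0/5\le|U_1(\vt_0)|\le\sqrt{\vt_0}\,\|U_1'\|$, and $\Lambda-1\ge3\vt_0/100$. This proves the claim.

Thus $\Delta/M\ge1/(800\,b(e^s))$ for all large $s$ with $e^s\in R$. This contradicts \eqref{eq:finite}.
\end{proof}

We apply the lemma to restrictions of $S$ to complex lines. Call a function $v$ \emph{admissible} if, for some $n_0$, it takes values in $[1,2]$ on $B_0=B\cap\{q_{n_0}\ge1/2\}$ and vanishes elsewhere. Then $0\le v/q_n\le4$ for $n\ge n_0$, where the ratio is taken to be zero outside $B_0$.

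\begin{lem}\label{lem:lines}
If $z\mapsto S(zv)$ is constant for every admissible $v$, then $Y$ is constant.
\end{lem}

\begin{proof}
For $k\ge1$, the polynomial $v\mapsto\mu^k(f_kv^{\otimes k})$ vanishes on an open subset of the real space $L^\infty(B_0)$, and hence everywhere on that space. By polarization, $f_k=0$ almost everywhere on $B_0^k$. Now let $n_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
By Lemma \ref{lem:lines}, there is an admissible $v$ for which $\phi(z)=S(zv)$ is not constant. This function is entire, and by \eqref{eq:SW} it is real and bounded on $\R$. We show that the failure of (i) or (ii) would imply \eqref{eq:growth}, contradicting Lemma \ref{lem:carleman}.

\medskip\noindent\textbf{Step 1.} We first assign a sample size to each radius. We may assume $\delta\le1/2$. For $r\ge2$, let $n=n(r)$ minimize $a_n$ over $n\ge r^{3/\delta}$, and write $a=a_{n(r)}$. A change of variables shows that $\Sigma=\infty$ implies $\int_2^\infty dr/(r\sqrt a)=\infty$. Fix $\eps>0$ and a large $r_0$, and set
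\[
R=\{r\ge r_0:\ \sqrt a\le(\ln r)^{1+\eps}\},\qquad b(r)=\mu(B)\sqrt a .
\]
The complement of $R$ contributes a finite amount to the last integral, so $\int_Rdr/(rb)=\infty$. For $r\in R$ we have $b\ge1$, $K_n\ge r^3$ and $\sqrt n\ge r^3\ge a\mu(B)$.

Let $A=\{\eta_n(B)\le r^3\}$. By Lemma \ref{lem:density},
\begin{equation}\label{eq:transfer}
\|G_n(\eta_n)\mathbb I_A\|_p\le6\|Y_n\|_p,\qquad G_n(\eta_n)\ge\operatorname{ess\,inf}Y_n\quad\text{a.s.\ on }A .
\end{equation}
Moreover, as $r\to\infty$ in $R$,
\begin{equation}\label{eq:cut}
S(\sqrt a\,q_nw)=\E[G_n(\eta_n)\Psi(w)\mathbb I_A]+o(1),\qquad\text{uniformly over }|w|\le4r/\sqrt a .
\end{equation}
Indeed, replacing $S$ by $S_n$ costs at most $C\sum_{k>r^3}(Cr)^k/\sqrt{k!}=o(1)$. By \eqref{eq:SP} and the Cauchy--Schwarz inequality, the square of the contribution of $A^c$ is at most
\[
\|h\|_H^2\,e^{-r^3}\,\E\big[e^{\eta_n(B)}|\Psi(w)|^2\big]\le\|h\|_H^2\,e^{-r^3+Cr^2}.
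\]

For $z=re^{\ii\vt}$, take $w=zv/(\sqrt a\,q_n)$. The left side of \eqref{eq:cut} is then $\phi(z)$, and
\begin{equation}\label{eq:angle}
0\le a\mu_n\big(|1+w|-1-\re w\big)\le a\mu_n(|w|)(1-\cos\vt)\le r\,b(r)\vt^2 .
\end{equation}

\noindent\textbf{Step 2.} Suppose that (i) fails. After changing the sign of $h$ if necessary and adding a constant, we may assume that $Y_n\ge0$ for all large $n$. Put $w^*=|1+w|-1$. This function is real, $|w^*|\le|w|$, and \eqref{eq:angle} gives $|\Psi(w)|\le e^{rb\vt^2}\Psi(w^*)$. By \eqref{eq:transfer}, $G_n(\eta_n)\ge0$ on $A$. Applying \eqref{eq:cut} to both $w$ and $w^*$, and then \eqref{eq:SW}, we obtain for large $r\in R$
\[
|\phi(z)|\le e^{rb\vt^2}\big(S(\sqrt a\,q_nw^*)+o(1)\big)+o(1)\le(\|Y\|_\infty+1)\,e^{rb\vt^2}.
\]
Since $r/b\to\infty$ in $R$, this implies \eqref{eq:growth}.

\medskip\noindent\textbf{Step 3.} Suppose that (ii) fails for some $\gamma$ and $n_1$. In Step 1, choose $\eps$ with $(3+3\eps)\gamma<1$. Put $p=(\ln r)^{3+3\eps}$ and $s=p/(p-1)$. For large $r\in R$ we have $|1+w|\le5r/\sqrt a\le r$, and so
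\[
|1+w|^s-|1+w|-(s-1)\re w\le\frac{Cr\ln r}{p\sqrt a}.
\]
Together with \eqref{eq:angle}, this gives
\[
\ln\|\Psi(w)\|_s=\frac as\,\mu_n\big(|1+w|^s-1-s\re w\big)\le rb\vt^2+\frac{Cr\sqrt a\ln r}p .
\]
The last term is $o(r/b)$, because $a(\ln r)/p\le(\ln r)^{-\eps}$ on $R$. By \eqref{eq:transfer},
\[
\ln\|G_n(\eta_n)\mathbb I_A\|_p\le\ln6+\exp(p^\gamma)=r^{o(1)}=o(r/b).
\]
H\"older's inequality in \eqref{eq:cut} now gives \eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}(i)]
Suppose $|Y_n|\le M$ for all large $n$. Then $Y$ is bounded by Proposition \ref{prop:base}. If $\liminf_nK_n/\sqrt n>0$, then $\Sigma=\infty$ by hypothesis, and Theorem \ref{thm:growth}(i) shows that $Y$ is constant.

Otherwise, take $n$ large along a subsequence with $K_n/\sqrt n\to0$. Each value $m\le n$ of $N$ has positive probability, so $|G_{n,m}|\le M$ holds $\mu_n^m$-almost everywhere for $m\le n$. By \eqref{eq:mobius}, $a^{-j/2}|g_{n,j}|\le2^jM$ for $j\le n$, while $g_{n,j}=0$ for $j>K_n$. Hence $|G_{n,m}|\le3^mM$ for every $m$.

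Let $v$ be admissible, let $c=1/(80\mu(B))$, and let $x\in[-\sqrt a/4,\,cn/\sqrt a]$. Then $w=xv/(\sqrt a\,q_n)\ge-1$. So $\Psi(w)$ is the density of a Poisson process with intensity $a(1+w)\mu_n$ on $B$, whose total mass is at most $n/20$. By \eqref{eq:SP},
\[
|S_n(xv)|\le M+M\sum_{m>n}\frac{(3n/20)^m}{m!}\le2M .
\]
Bernstein's inequality states that a polynomial $Q$ of degree at most $K$ satisfies
\[
|Q'(x)|\le\frac{K\max_{[\alpha,\beta]}|Q|}{\sqrt{(x-\alpha)(\beta-x)}},\qquad\alpha<x<\beta .
\]
For each fixed real $x$, we thus have $\frac d{dx}S_n(xv)=O(K_n/\sqrt n)\to0$. Since $S_n(zv)\to S(zv)$ locally uniformly in $z\in\mathbb C$, the limit is constant. Lemma \ref{lem:lines} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dich}(ii)]
The variables in question form a linear space. We may use complex integrands and take real and imaginary parts at the end. Let $B_1,\ldots,B_d$ be disjoint sets of finite positive measure, with union $B$. For $t\in\R^d$, put $u_t=\sum_\ell t_\ell\mathbb I_{B_\ell}$. As the sets and $\theta\in\R^d$ vary, the variables $e^{\ii I_1(u_\theta)}$ span a dense subspace, so it suffices to approximate one of them.

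\medskip\noindent\textbf{Step 1.} Put $T=1+\max_\ell|\theta_\ell|$ and
\[
\eps_j=\frac{2eT^2}{j\sqrt{\ua_j}} .
\]
Since $\Sigma<\infty$, we have $\sum_{j\ge j_0}\eps_j\le1$ for all large $j_0$. Let $\nu_\ell$ be the law of $\theta_\ell+\sum_{j\ge j_0}\eps_jU_j$, where the $U_j$ are independent and uniform on $[-1,1]$. This law is supported in $[-T,T]$. Its characteristic function $\phi_\ell(z)=e^{\ii\theta_\ell z}\prod_{j\ge j_0}\sin(\eps_jz)/(\eps_jz)$ satisfies
\begin{equation}\label{eq:ingham}
|\phi_\ell(z)|\le e^{T|\im z|}\prod_{j\ge j_0}\min\Big\{1,\frac1{\eps_j|z|}\Big\},\qquad z\in\mathbb C .
\end{equation}
Let $\nu=\nu_1\otimes\cdots\otimes\nu_d$ and $f_k=\int(\ii u_t)^{\otimes k}\,\nu(dt)$. Since $|f_k|\le T^k\mathbb I_{B^k}$, this defines a local $h$, and
\[
Y=\int e^{\ii I_1(u_t)+\mu(u_t^2)/2}\,\nu(dt).
\]
As $j_0\to\infty$, this converges boundedly to a positive multiple of $e^{\ii I_1(u_\theta)}$. It remains to bound $Y_n$ for fixed $j_0$.

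\medskip\noindent\textbf{Step 2.} By \eqref{eq:gen}, the function $\tau\mapsto\sum_k\tau^kI_k^{(n)}(h^{(k)})$ is bounded by $e^{Cn/\sqrt a}$ on $|\tau|=2$. Hence $|I_k^{(n)}(h^{(k)})|\le2^{-k}e^{Cn/\sqrt a}$. So each $Y_n$ is bounded, and the sum of the terms with $k>K_n$ tends to zero uniformly. We may therefore assume that $K_n=\infty$ and $a\ge T^2$.

Let $N_\ell\le n$ be the number of sample points in $B_\ell$. By \eqref{eq:gen}, $Y_n=\prod_\ell\Gamma_\ell(N_\ell)$, where
\[
\Gamma_\ell(m)=\int\Big(1+\frac{\ii t}{\sqrt a}\Big)^me^{-\ii t\sqrt a\,\mu_n(B_\ell)}\,\nu_\ell(dt)
=\frac{m!}{2\pi\ii}\oint e^\lambda\,\phi_\ell\Big(\frac{\lambda-a\mu_n(B_\ell)}{\sqrt a}\Big)\frac{d\lambda}{\lambda^{m+1}} .
\]
If $m\le2a\mu(B)$, the first expression gives $|\Gamma_\ell(m)|\le e^{T^2\mu(B)}$.

If $2a\mu(B)<m\le n$, integrate over $\lambda=me^{\ii\vt}$. The argument of $\phi_\ell$ then has modulus at least $m/(2\sqrt a)$ and imaginary part $m\sin\vt/\sqrt a$. We use the inequalities
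\[
\frac{T|\sin\vt|}{\sqrt a}\le\frac{1-\cos\vt}2+\frac{T^2}a,\qquad
\frac{m!\,e^m}{m^m}\int_{-\pi}^\pi e^{-m(1-\cos\vt)/2}\,d\vt\le C .
\]
With \eqref{eq:ingham}, they give
\[
|\Gamma_\ell(m)|\le Ce^{T^2m/a}\prod_{j\ge j_0}\min\Big\{1,\frac{2\sqrt a}{\eps_jm}\Big\}.
\]
If $j\le T^2m/a$, then $j\le n$, so $\ua_j\le a$ and $\eps_j\ge2e\sqrt a/m$. Each such $j\ge j_0$ contributes a factor at most $e^{-1}$. The product is therefore at most $e^{j_0-T^2m/a}$, and $|\Gamma_\ell(m)|\le Ce^{j_0}$.
\end{proof}

\subsection{Proofs of the results on moments}\label{s43}

Throughout this section we work in the setting of Theorem \ref{thm:root}. With $\beta=\mu(B)$, replacing $(\mu,a_n,W,h^{(k)})$ by $(\mu/\beta,\beta a_n,W/\sqrt\beta,\beta^{k/2}h^{(k)})$ leaves $P_n$, $Y_n$, $Y$ and $\rho_p(h)$ unchanged. We therefore assume $\mu(B)=1$. For large $n$, the count $N$ is then binomial with parameters $(n,a/n)$, and given $N$ the points of $\xi_n$ are i.i.d.\ with law $\mu|_B$. By Jensen's inequality, integrating out variables does not increase the $L^p$ norm of a function supported in $B^k$.

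For $1\le k\le n$ we have $k^{-k}\le\binom nkn^{-k}\le(e/k)^k$, and so
\begin{equation}\label{eq:omsize}
k^{-1/p}a_n^{-\kappa}\le\omega_{n,k}^{1/k}\le e^{1/p}k^{-1/p}a_n^{-\kappa}.
\end{equation}
Since $\ua_k\le a_k=o(k)$, it follows that
\begin{equation}\label{eq:super}
\big(\omega_k\sqrt{k!}\big)^{1/k}\ge e^{-1/2}(k/\ua_k)^\kappa\longrightarrow\infty .
\end{equation}

\begin{lem}\label{lem:weights}
For $1\le d\le k$, there is $n\ge k+d$ such that $a_n\le C\ua_k$ and
\[
\omega_{n,k+l}\ge e^{-d}(C\sqrt k)^{-l}\omega_k,\qquad0\le l\le d,
\]
with $C$ independent of $d$. In particular, $\omega_k\le C\sqrt{k+1}\,\omega_{k+1}$ for all $k\ge0$.
\end{lem}

\begin{proof}
By \eqref{eq:omsize}, the supremum defining $\omega_k$ is attained at some $n_*\ge k$, and $a_{n_*}\le C\ua_k$. Take $n=n_*+d\le2n_*$. Since $n/a_n\ge n_*/a_{n_*}$, we have $a_n\le2a_{n_*}$. Next,
\[
\binom n{k+l}\ge\binom{n_*+l}{k+l}\ge\binom{n_*}k\Big(\frac n{4k}\Big)^l,\qquad n^{-k/2}\ge e^{-d}n_*^{-k/2}.
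\]
Inserting these bounds into $\omega_{n,j}=\binom nj^{1/p}n^{-j/2}(n/a_n)^{\kappa j}$ gives
\[
\omega_{n,k+l}\ge e^{-d}\omega_k\big((4k)^{-1/p}a_n^{-\kappa}\big)^l .
\]
The claim follows because $a_n\le Ck$. For the last assertion, take $d=l=1$ and enlarge $C$ to cover $k=0$.
\end{proof}

\begin{lem}\label{lem:term}
For all large $n$, all $k\ge1$ and all $0<\eps<1$,
\begin{align}
\|I_k^{(n)}(h^{(k)})\|_p&\le C^k(1+k/a)^{k/2}\,\|f_k\|_p/\sqrt{k!},\label{eq:low}\\
\|I_k^{(n)}(h^{(k)})\|_p&\le C_\eps e^{3\eps k}\,\omega_k\|f_k\|_p .\label{eq:all}
\end{align}
\end{lem}

\begin{proof}
\textbf{Step 1.} To prove \eqref{eq:low}, we may replace $\xi_n$ by $\eta_n$, by Lemma \ref{lem:density}. Write $\eta_n$ as a sum of $L=\lceil a\rceil$ independent Poisson processes $\zeta_1,\ldots,\zeta_L$, each with intensity $c\mu|_B$, where $c=a/L\le1$. The integral becomes $a^{-k/2}\sum_{k_1+\cdots+k_L=k}Z_{\mathbf k}$, where
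\[
Z_{\mathbf k}=\frac1{k_1!\cdots k_L!}\int'f_k\ d(\zeta_1-c\mu)^{k_1}\cdots d(\zeta_L-c\mu)^{k_L}
\]
and the prime excludes the diagonals. Expand $Z_{\mathbf k}$ as in \eqref{eq:expand}. Given the counts $\zeta_i(B)$, its $L^p$ norm is at most $\|f_k\|_p\prod_{i:k_i\ge1}e\,2^{\zeta_i(B)}$. Hence $\|Z_{\mathbf k}\|_p\le C^k\|f_k\|_p$.

For $A\subset[L]$, let $Z_A$ be the sum of those $Z_{\mathbf k}$ for which $\mathbf k$ has support $A$. There are at most $2^k$ such terms, and none if $|A|>k$. The variable $Z_A$ depends only on $(\zeta_i)_{i\in A}$ and is centered in each of these arguments. By \cite[Proposition 2.1]{Rio}, for $p>2$,
\[
\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2\qquad\text{whenever }\E[V\mid U]=0 .
\]
Applying this in each of the $L$ arguments in turn gives
\[
\Big\|\sum_AZ_A\Big\|_p^2\le\sum_{|A|\le k}(p-1)^{|A|}\|Z_A\|_p^2\le C^k\binom{L+k}k\|f_k\|_p^2\le\frac{C^k(a+k)^k}{k!}\|f_k\|_p^2 .
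\]
This proves \eqref{eq:low}.

\medskip\noindent\textbf{Step 2.} Conditioning on $N$ shows that the inner sum in \eqref{eq:expand} has $L^p$ norm at most $\|f_k\|_p\|\binom Nj\|_p$. For $j\le n$, let $N'$ be binomial with parameters $(n-j,a/n)$. Then
\[
\E\binom Nj^p=\binom nj\Big(\frac an\Big)^j\,\E\binom{j+N'}j^{p-1},\qquad
\binom{j+N'}j\le(1+\eps)^j(1+1/\eps)^{N'} .
\]
Therefore $a^{-j/2}\|\binom Nj\|_p\le e^{\eps j+C_\eps a}\omega_j$. By Lemma \ref{lem:weights}, $\omega_j\le(C\sqrt k)^{k-j}\omega_k$. Summing over $j$ in \eqref{eq:expand}, we find a constant $A_\eps$ such that
\[
\|I_k^{(n)}(h^{(k)})\|_p\le e^{\eps k+C_\eps a+C\sqrt{ak}}\,\omega_k\|f_k\|_p\le e^{2\eps k+A_\eps a}\,\omega_k\|f_k\|_p .
\]
This gives \eqref{eq:all} when $k\ge A_\eps a/\eps$. For smaller $k$, the ratio $k/a$ is bounded, and \eqref{eq:all} follows from \eqref{eq:low} and \eqref{eq:super}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:root}(i)]
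Choose $\eps$ with $e^{3\eps}\rho_p(h)<1$, so that the right side of \eqref{eq:all} is summable in $k$. Applied to differences of integrands, \eqref{eq:all} shows that $Y_n$ can be approximated in $L^p$, uniformly over large $n$, by a series with finitely many bounded integrands supported in $B$. Such a series is bounded in $L^{2p}$, by \eqref{eq:low} with $2p$ in place of $p$. Thus $|Y_n|^p$ is uniformly integrable over large $n$, and Proposition \ref{prop:base} gives the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:root}(ii)]
Suppose that $\|Y_n\|_p\le M$ for all large $n$, and fix $0<\eps<1$.

\medskip\noindent\textbf{Step 1.} Put $t_m=\binom nm(a/n)^m$. For large $n$ we have $\mathbb P(N=m)\ge e^{-2a}t_m$. Also $t_j/t_{j-l}\le a^l/l!$ for $l\le j\le n$. Conditioning on $N=j-l$ therefore gives
\[
\|G_{n,j-l}\mathbb I_{B^{j-l}}\|_p\le Me^a(a^l/l!)^{1/p}\,t_j^{-1/p}\le Me^{C_\eps a}\eps^l\,t_j^{-1/p}.
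\]
By \eqref{eq:mobius} and the binomial theorem,
\begin{equation}\label{eq:gbound}
\|g_{n,j}\|_p\le Me^{\eps j+C_\eps a}/\omega_{n,j},\qquad j\le n .
\end{equation}

\noindent\textbf{Step 2.} The bound \eqref{eq:gbound} covers only $j\le n$, so we invert the second formula in \eqref{eq:G} approximately. For large $k$, let $d=\lceil\eps k\rceil$ and choose $n=n(k)$ by Lemma \ref{lem:weights}. Then $a=a_{n(k)}=o(k)$. Define
\[
F_k=\sum_{l=0}^d\frac{a^{l/2}}{l!}\,\mu^lg_{n,k+l}.
\]
By \eqref{eq:gbound} and Lemma \ref{lem:weights}, for large $k$,
\begin{equation}\label{eq:Fbound}
\|F_k\|_p\le Me^{2\eps k+C_\eps a+d+C\sqrt{ak}}/\omega_k\le e^{4\eps k}/\omega_k .
\end{equation}
Now substitute the series for $g_{n,k+l}$ from \eqref{eq:G}. The coefficient of $\mu^if_{k+i}$ in $F_k$ is
\[
c_{k,i}=\frac{a^{i/2}}{i!}\sum_{l=0}^{\min\{i,d\}}\binom il(-1)^{i-l}.
\]
It equals $1$ for $i=0$, vanishes for $1\le i\le d$, and always satisfies $|c_{k,i}|\le(2\sqrt a)^i/i!$. For sequences indexed by $k\ge k_0$, we thus have
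\[
F=f+\mathcal Tf,\qquad(\mathcal Tu)_k=\sum_{i>d}c_{k,i}\,\mu^iu_{k+i}.
\]

\noindent\textbf{Step 3.} Consider sequences $(u_k)_{k\ge k_0}$ with $u_k$ supported in $B^k$, and the two Banach spaces defined by the norms
\[
\sup_k\|u_k\|_2/\sqrt{k!}\qquad\text{and}\qquad\sup_k\|u_k\|_p\,\omega_ke^{-4\eps k}.
\]
Both weights $\sigma_k=\sqrt{k!}$ and $\sigma_k=e^{4\eps k}/\omega_k$ satisfy $\sigma_{k+i}\le(C\sqrt{k+i})^i\sigma_k$, the second by Lemma \ref{lem:weights}. On either space, the norm of $\mathcal T$ is therefore at most
\[
\sup_{k\ge k_0}\sum_{i>\eps k}\Big(\frac{C\sqrt{a(k+i)}}i\Big)^i\le\sup_{k\ge k_0}\sum_{i\ge1}\big(C_\eps\sqrt{a/k}\big)^i .
\]
Since $a_{n(k)}=o(k)$, this is at most $1/2$ when $k_0$ is large.

The sequence $f$ lies in the first space, so $f=\sum_{m\ge0}(-\mathcal T)^mF$ there. By \eqref{eq:Fbound}, the same series converges in the second space. The two limits agree, because both convergences imply componentwise convergence in $L^2$. Hence
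\[
\|f_k\|_p\le2e^{4\eps k}/\omega_k,\qquad k\ge k_0 .
\]
Letting $\eps\to0$ gives $\rho_p(h)\le1$.

Finally, fix $\eps$ and a large $n\ge k_0$. By \eqref{eq:super}, $\|f_j\|_p\le\sqrt{j!}$ for large $j$, so the tail of the series for $g_{n,k}$ converges in $L^p$. Since $g_{n,k}\in L^p$ by \eqref{eq:gbound}, downward induction gives $f_k\in L^p$ for $k<k_0$ as well.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For large $k$, Theorem \ref{thm:root}(ii) gives
\[
\|I_k(h^{(k)})\|_2\le\|f_k\|_p/\sqrt{k!}\le2^k/(\omega_k\sqrt{k!}).
\]
The first assertion now follows from \eqref{eq:super}.

It remains to show that this decay rules out atoms unless $Y$ is constant. Write $Y$ as a function of independent standard Gaussians $Z_i=I_1(e_i)$, where $(e_i)$ is a suitable countable orthonormal system. Fix $i$, and expand $Y=\sum_mc_mH_m(Z_i)$ in orthonormal Hermite polynomials, with $c_m$ depending on the other coordinates. Since $\|c_m\|_2^2\le\sum_{k\ge m}\|I_k(h^{(k)})\|_2^2$, we have $c_m=O(2^{-m})$ almost surely. Taylor's formula at zero gives $|H_m(z)|\le e^{\sqrt m|z|}$. So, given the other coordinates, $Y$ is almost surely an entire function of $Z_i$.

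For any $y$, the event $\{Y=y\}$ therefore has conditional probability $0$ or $1$ given those coordinates. Up to a null set, it does not depend on $Z_i$. As this holds for every $i$, Kolmogorov's zero--one law gives $\mathbb P(Y=y)\in\{0,1\}$.
\end{proof}

\end{document}
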